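# A Short Proof of the Convex Reformulation of Regret Optimal Control Under Moment-Based Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-horizon linear-quadratic control when the disturbance mean is known up to a Euclidean ball and its covariance up to a Schatten-norm ball. Al Taha and Bitar showed that a norm-regularized convex program yields a causal affine policy of least worst-case expected regret. We give a short proof of their theorem in full generality by averaging the expected regret over two distributions. The proof needs no auxiliary minimax problem, constructs no worst-case mean or covariance, and has no case distinctions. It also identifies every optimal affine policy, and it applies unchanged to all unitarily invariant norms.

## 1. Introduction

A controller designed for one disturbance distribution can perform poorly under another. Distributionally robust design guards against this by considering a whole set of distributions, often described by bounds on their moments (Delage and Ye, 2010). Regret optimal design measures a controller against one that knows the disturbances in advance (Goel and Hassibi, 2023). Al Taha et al. (2023) combined the two approaches using Wasserstein balls.

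For norm bounds on the mean and covariance, Al Taha and Bitar (2025, Theorem 2) reduced the resulting minimax problem to a regularized convex program. Their proof, the only earlier one we know, splits the worst-case regret into two subproblems:

- For the mean, they prove a minimax lemma by matching upper and lower bounds. The lower bound uses a leading eigenvector whose sign depends on the open-loop input.
- For the covariance, they drop the semidefiniteness constraint and show that nothing is lost by exhibiting a maximizer. The maximizing perturbation has rank one for Schatten order $p=1$, is a normalized matrix power for $1<p<\infty$, and is a multiple of the identity for $p=\infty$. Feasibility and attainment must be checked in each case.

**Main Contributions:** We show that neither subproblem has to be solved. Take *any* perturbation $(\delta,X)$ of the nominal mean and covariance that obeys the norm bounds, even one that makes the covariance indefinite. The two perturbations $(\pm\delta,|X|)$ are then realized by admissible distributions. Averaging the regret over these two gives the required lower bound, and the matching upper bound is immediate. This one step replaces both the minimax lemma and the construction of the maximizer. From the original proof we keep only the expansion of the regret in moments and the variational descriptions of the two norms.

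The tools themselves are classical. Averaging over a symmetry is standard in minimax estimation (Lehmann and Casella, 1998, Ch. 5). Its closest use in control is by Fiechtner and Blanchet (2026, Theorem 1), who use reflection symmetry to reduce to odd feedback corrections. Their problem is a different one, with ex-ante regret, independent disturbances and a Gelbrich ball. The properties of the matrix absolute value $|X|$ are textbook material (Bhatia, 1997). For the Frobenius ball, worst-case covariances are also treated by Lanckriet et al. (2002) and Sharifi Kolarijani et al. (2026, Sec. 4.1).

**Paper Organization:** Sec. 2 sets up the problem. Sec. 3 states the theorem and an extension, and Sec. 4 concludes. The complete proof of the theorem is in App. A.1.

**Notation and Terminology:** We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, and $A\succeq B$ when $A-B$ is positive semidefinite. The Gaussian distribution with mean $\mu$ and possibly singular covariance $\Sigma\succeq0$ is $\mathcal N(\mu,\Sigma)$. If $X=U\operatorname{diag}(\lambda_i)U^\top$ with $U$ orthogonal, then $|X|:=U\operatorname{diag}(|\lambda_i|)U^\top$.

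## 2. Problem Formulation

The system is $x_{t+1}=A_tx_t+B_tu_t+w_t$ for $t=0,\dots,T-1$. Stack its states into $x\in\mathbb R^n$ and its inputs into $u\in\mathbb R^m$, and put $w:=(x_0,w_0,\dots,w_{T-1})\in\mathbb R^n$. Then $x=Fu+Gw$ for known matrices $F$ and $G$. The cost is

$$J(u,w):=x^\top Qx+u^\top Ru,\qquad Q\succeq0,\quad R\succ0.$$

Let $\mathcal L\subseteq\mathbb R^{m\times n}$ be the subspace of causal (block lower-triangular) gains. The set $\mathcal A$ of admissible policies consists of the maps $\phi(w)=Kw+v$ with $K\in\mathcal L$ and $v\in\mathbb R^m$.

### 2.1. Distributionally Robust Regret Optimal Control

Put $D:=R+F^\top QF\succ0$ and $K^o:=-D^{-1}F^\top QG$. Then $J(u,w)=u^\top Du-2u^\top DK^ow+w^\top G^\top QGw$. Completing the square in $u$ gives the *regret*

$$\operatorname{Reg}(u,w):=J(u,w)-\min_{u'}J(u',w)=(u-K^ow)^\top D(u-K^ow).\tag{1}$$

Given a set $\mathcal P$ of distributions of $w$, the problem is

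$$\inf_{\phi\in\mathcal A}\ \sup_{P\in\mathcal P}\ \mathbb E_P\big[\operatorname{Reg}(\phi(w),w)\big].\tag{2}$$

### 2.2. Ambiguity Set

**Definition 1 (Schatten norm and its dual).** For $p\in[1,\infty]$, the norm $\|X\|_p$ of a matrix is the $\ell_p$-norm of its singular values. Its dual norm is $\|C\|_q:=\max\{\operatorname{Tr}(X^\top C):\|X\|_p\le1\}$.

The notation reflects the fact that this dual is the Schatten $q$-norm with $1/p+1/q=1$ (Bhatia, 1997, Sec. IV.2). The theorem is stated in terms of the dual norm, both here and in its source, so its proof does not need this fact.

For $C\succeq0$ we have

$$\|C\|_\infty=\max_{\|\delta\|_2\le1}\delta^\top C\delta,\qquad \|C\|_q=\max_{X\in\mathbb S^n,\ \|X\|_p\le1}\operatorname{Tr}(XC).\tag{3}$$

Both sides of the first identity are the largest eigenvalue of $C$. The second is Definition 1, since replacing $X$ by $(X+X^\top)/2$ preserves $\operatorname{Tr}(X^\top C)$ and does not increase the norm.

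Fix nominal moments $\widehat\mu\in\mathbb R^n$ and $\widehat\Sigma\succeq0$, and radii $r_1,r_2\ge0$. Define the set of perturbations

$$\mathcal B:=\big\{(\delta,X)\in\mathbb R^n\times\mathbb S^n:\ \|\delta\|_2^2\le r_1,\ \|X\|_p\le r_2\big\}.$$

The *ambiguity set* $\mathcal P$ consists of all distributions with finite second moments whose mean $\mu$ and covariance $\Sigma$ satisfy $(\mu-\widehat\mu,\ \Sigma-\widehat\Sigma)\in\mathcal B$. A point of $\mathcal B$ need not come from a distribution, because $\widehat\Sigma+X$ may have negative eigenvalues.

## 3. Convex Reformulation

This section states the reformulation and then isolates the property of $\mathcal B$ on which it rests.

### 3.1. Reformulating the Worst-Case Expected Regret

Let $C(K):=(K-K^o)^\top D(K-K^o)$ and

$$f(K):=\operatorname{Tr}\big(\widehat\Sigma\,C(K)\big)+r_1\|C(K)\|_\infty+r_2\|C(K)\|_q.$$

**Theorem 1.** Let $r_1,r_2\ge0$ and $p\in[1,\infty]$. If $K^\star$ minimizes $f$ over $\mathcal L$, then the policy

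$$\phi^\star(w):=K^\star(w-\widehat\mu)+K^o\widehat\mu$$

solves problem (2), and the optimal value is $f(K^\star)$. Conversely, every solution of (2) has this form.

The direct statement is Theorem 2 of Al Taha and Bitar (2025), under the same hypotheses. The converse comes from the same inequality as the direct statement: adding a constant $b$ to the policy $K(w-\widehat\mu)+K^o\widehat\mu$ raises its worst-case regret by at least $b^\top Db$. For completeness, App. A.2 checks that $f$ is convex and that $K^\star$ always exists.

### 3.2. Controller Regularization Under Other Ambiguity Sets

Because the proof never computes a maximizer, it uses very little about the shape of $\mathcal B$.

**Corollary 2.** In the definition of $\mathcal P$, let $\mathcal B\subset\mathbb R^n\times\mathbb S^n$ be any nonempty compact set such that

$$(\delta,X)\in\mathcal B\quad\Longrightarrow\quad(\delta,|X|)\in\mathcal B\ \text{ and }\ (-\delta,|X|)\in\mathcal B.\tag{4}$$

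Then Theorem 1 holds with

$$f(K):=\operatorname{Tr}\big(\widehat\Sigma\,C(K)\big)+\max_{(\delta,X)\in\mathcal B}\Big\{\delta^\top C(K)\delta+\operatorname{Tr}\big(XC(K)\big)\Big\}.$$

For example, the Schatten norm may be replaced by any unitarily invariant norm, that is, any norm depending only on the singular values. Its dual then replaces $\|\cdot\|_q$. The two bounds may also be coupled. The shared budget $\|\delta\|_2^2+\|X\|_p\le r$ gives the single penalty $r\max\{\|C(K)\|_\infty,\|C(K)\|_q\}=r\|C(K)\|_q$.

**Remark 1 (Arbitrary norms).** Without (4), the worst case over the covariance need not be given by the dual norm. Take $n=3$, $\widehat\Sigma=0$, the unit ball of the norm $\max_{i,j}|X_{ij}|$, and $C=3I-\mathbf 1\mathbf 1^\top\succeq0$. The dual norm of $C$ is $\sum_{i,j}|C_{ij}|=12$. However, every covariance in the ball satisfies $\operatorname{Tr}(\Sigma C)=3\operatorname{Tr}\Sigma-\mathbf 1^\top\Sigma\mathbf 1\le9$.

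## 4. Conclusion

The reformulation of Al Taha and Bitar holds because the norm bounds ignore signs: the sign of the mean perturbation, and the signs of the eigenvalues of the covariance perturbation. One average over two distributions turns this observation into a proof, for Schatten balls and for every other compact set with property (4).

# Supplementary Material

## Appendix A. Deferred Proofs

### A.1. Proof of Theorem 1

The admissible policies are exactly the maps $\phi(w)=K(w-\widehat\mu)+K^o\widehat\mu+b$ with $K\in\mathcal L$ and $b\in\mathbb R^m$. Let $V(K,b)$ denote the worst-case expected regret of such a policy. Put $C:=C(K)\succeq0$ and

$$h(\delta,X):=\delta^\top C\delta+\operatorname{Tr}\big((\widehat\Sigma+X)C\big),$$

so that $f(K)=\max_{\mathcal B}h$ by (3). If $P$ has mean $\widehat\mu+\delta$ and covariance $\widehat\Sigma+X$, then substituting $\phi(w)-K^ow=(K-K^o)(w-\widehat\mu)+b$ into (1) gives

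$$\mathbb E_P\big[\operatorname{Reg}(\phi(w),w)\big]=h(\delta,X)+b^\top Db+2b^\top D(K-K^o)\delta.\tag{5}$$

In particular, $V(K,0)\le f(K)$.

Now take any $(\delta,X)\in\mathcal B$. The matrix $|X|$ is positive semidefinite and has the same singular values as $X$, so both distributions $\mathcal N(\widehat\mu\pm\delta,\ \widehat\Sigma+|X|)$ lie in $\mathcal P$. Averaging (5) over them cancels the last term, and therefore

$$V(K,b)\ \ge\ h(\delta,|X|)+b^\top Db\ \ge\ h(\delta,X)+b^\top Db.$$

The second inequality holds because $|X|\succeq X$ and $C\succeq0$. Maximizing over $\mathcal B$ yields

$$V(K,b)\ \ge\ f(K)+b^\top Db,\qquad\text{with equality when } b=0.\tag{6}$$

Since $D\succ0$, the pair $(K,b)$ minimizes $V$ if and only if $b=0$ and $K$ minimizes $f$. The optimal value is then $f(K)$. ∎

### A.2. Convexity and Existence of a Minimizer

By (6), $f(K)=V(K,0)$ is a supremum of convex quadratic functions of $K$, so it is convex. It is also continuous, and its three terms are nonnegative.

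Suppose $r_1+r_2>0$. We have $\operatorname{Tr}C(K)\ge\lambda_{\min}(D)\|K-K^o\|_2^2$, so every norm of $C(K)$, and hence $f(K)$, tends to infinity as $\|K\|_2\to\infty$. Thus $f$ attains its minimum on $\mathcal L$.

If $r_1=r_2=0$, then $f(K)=\|D^{1/2}(K-K^o)\widehat\Sigma^{1/2}\|_2^2$. Minimizing this over the subspace $\mathcal L$ is a linear least-squares problem, which has a solution. ∎

### A.3. Proof of Corollary 2

App. A.1 uses two facts about $\mathcal B$. The first is $f(K)=\max_{\mathcal B}h$, which is now the definition of $f$. The second is that $\mathcal N(\widehat\mu\pm\delta,\ \widehat\Sigma+|X|)\in\mathcal P$ whenever $(\delta,X)\in\mathcal B$, which follows from (4). The same proof therefore applies. ∎
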